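\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cexp}{\mathcal{C}_{\exp}}
\newcommand{\Ts}{T_{stable}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Optimality Proof for the Anchored Top-Two Method\\ in Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A top-2 algorithm for best arm identification samples either the empirical leader or its closest challenger. The anchored algorithms AT2 and IAT2 of Bandyopadhyay, Juneja and Agrawal choose between the two by the sign of a first order optimality condition. For exponential families, they attain the sample complexity lower bound as the error probability $\delta$ tends to $0$. We give a short proof of this theorem. Divide the sample count of each arm by its optimal proportion. We show that the largest of these numbers can increase only when it is close to the total number of samples. A one-line induction then gives convergence of the allocations, with a rate. The proof recovers the whole theorem, and lowers the exponent of $\log(1/\delta)$ in its second order term from $1-3\alpha/8$ to any number above $1/2$, for every exploration parameter $\alpha\in(0,1)$.
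\end{abstract}

\section{Introduction}

In the fixed confidence best arm identification (BAI) problem, a learner samples sequentially from $K$ unknown distributions, or arms. It must name the arm of largest mean with error probability at most $\delta$, using as few samples as it can (see \cite{EMM} for early work). For a single parameter exponential family (SPEF), Garivier and Kaufmann \cite{GK} showed that about $T^\star(\mu)\log(1/\delta)$ samples are necessary and sufficient as $\delta\to0$. The constant comes from a max-min problem whose solution $\omega^\star$ gives the optimal sampling proportions. Their algorithm solves an empirical version of this problem at every step.

Top-2 algorithms \cite{Russo,QKR,Shang,JDBHK} avoid that computation. In their basic form they give a preset fraction of the samples to the leader, and so are optimal only if this fraction happens to be right. Bandyopadhyay, Juneja and Agrawal \cite{BJA} replaced the preset fraction by a sign test on an \emph{anchor function}. Their main result \cite[Theorem 3.1]{BJA} is that the resulting algorithms, AT2 and IAT2, are asymptotically optimal.

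Their proof, the only one we know of, is guided by a fluid model and has four stages. It shows that every count grows linearly, and then that the anchor function tends to zero. Next it bounds the time between consecutive pulls of a challenger, which keeps the challengers' indexes close together. Finally it uses the implicit function theorem to pass from approximate optimality conditions to approximately optimal proportions.

\head{Contributions} We replace all four stages by one lemma about a single iteration. Let $N_a(n)$ be the number of pulls of arm $a$ in the first $n$ iterations. Call $N_a(n)/\omega_a^\star$ the \emph{load} of arm $a$, and let $M(n)$ be the largest load. Once the empirical means are accurate to within $n^{-\gamma}$, we show that
\begin{equation}\label{eq:intro}
M(n+1)\le\max\{M(n),\ n+Cn^{1-\gamma}\}.
\end{equation}
The reason is that the index of an arm and its term in the anchor function both increase with the ratio of its load to the leader's load. If the leader has the largest load, the anchor function is therefore not positive, and the leader is not pulled. If another arm has both the largest load and the smallest index, then the anchor function is positive unless all loads agree, and that arm is not pulled. Since $n$ is a weighted average of the loads, \eqref{eq:intro} forces every load to be $n+O(n^{1-\gamma})$ eventually.

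\head{Other related literature} Showing that an over-sampled arm is not sampled again is the standard way to analyze top-2 algorithms with a preset fraction \cite{Russo,QKR,Shang,JDBHK}. There the share of the leader is controlled in advance. Nguyen and Dam \cite{ND} give second order bounds in that setting for Bernoulli arms. For Gaussian arms, optimal adaptive fractions are obtained in \cite{YQWY,QY,JDK}. The argument closest to ours is that of \cite[Appendix D.1]{JDK} (see also \cite{YQWY}). It first proves that the Gaussian anchor condition holds asymptotically, and then that a challenger whose count is too large relative to the leader's is not sampled. Our addition is to look only at the \emph{most} over-sampled arm, the leader included. The anchor condition then needs no separate analysis.

The use of ratios of counts as coordinates comes from \cite{GK}. So does the device of deducing lower bounds on counts from upper bounds, which appears in the tracking lemmas there. Chen and Ryzhov \cite{CR} study a rule of the same shape as AT2 for the fixed budget optimality conditions of Glynn and Juneja \cite{GJ}.

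\head{Roadmap} Section \ref{sec:setup} sets up the problem, and Section \ref{sec:alg} states the algorithms and the theorem. Section \ref{sec:ideal} gives the argument without noise, and Section \ref{sec:conv} gives it with noise. The appendices prove the routine steps: the optimality conditions, exploration and concentration, and the bounds for the stopping rule.

\head{Key limitations} We keep forced exploration, and do not address the conjectures of \cite{BJA} on removing it. Our constants are not explicit, and we do not describe the transient path as the fluid model does. The proof uses two outside results: Chernoff's bound and, for $\delta$-correctness only, the deviation inequality of Kaufmann and Koolen \cite{KK}. The latter holds for every sampling rule, and \cite{BJA} relies on it in the same way.

\section{Problem set-up and lower bound}\label{sec:setup}

\noindent\textbf{Distributions:} The arms belong to a known SPEF, parameterized by its open interval of means $\cS$. The Kullback--Leibler divergence $d(u,x)$ between the members with means $u$ and $x$ is smooth on $\cS^2$, and
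\begin{equation}\label{eq:d}
d(u,u)=0,\qquad \partial_x d(u,x)=\frac{x-u}{V(x)},
\end{equation}
where $V(x)>0$ is the variance at mean $x$. Hence, for $p,q>0$, the function $x\mapsto p\,d(u,x)+q\,d(v,x)$ has the unique minimizer $(pu+qv)/(p+q)$.

\head{Lower bound} Fix $K\ge2$ and $\mu\in\cS^K$ with $\mu_1>\max_{a\ne1}\mu_a$. An algorithm with stopping time $\tau_\delta$ is \emph{$\delta$-correct} if, on every instance with a unique best arm, it stops with a wrong answer with probability at most $\delta$. Such an algorithm has $\E[\tau_\delta]\ge T^\star\log(1/(2.4\delta))$ \cite{GK}, where $T^\star=T^\star(\mu)$ is given by
\begin{equation}\label{eq:maxmin}
\frac1{T^\star}=\max_{\omega\in\Sigma_K}\min_{a\neq1}W_a(\mu,\omega),
\qquad
W_a(\mu,\omega)=\min_{x\in\cS}\{\omega_1d(\mu_1,x)+\omega_ad(\mu_a,x)\},
\end{equation}
and $\Sigma_K$ is the probability simplex.

\head{Two increasing functions} For $u>v$ in $\cS$ and $r>0$, put $x=(u+rv)/(1+r)$ and
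\[
\varphi(u,v,r)=d(u,x)+r\,d(v,x),\qquad \psi(u,v,r)=\frac{d(u,x)}{d(v,x)}.
\]
Both functions are smooth, and
\begin{equation}\label{eq:mono}
\partial_r\varphi>0,\qquad \partial_r\psi>0.
\end{equation}
Indeed, $\partial_r\varphi=d(v,x)$ because $x$ is a stationary point of $d(u,\cdot)+r\,d(v,\cdot)$. The second inequality follows from $\partial_rx<0$ and $\partial_xd(u,x)<0<\partial_xd(v,x)$.

The next result is \cite[Theorem 5]{GK}. Appendix \ref{app:opt} gives a short proof.

\begin{proposition}\label{prop:opt}
Problem \eqref{eq:maxmin} has a unique maximizer $\omega^\star$. Its entries are positive, and $W_a(\mu,\omega^\star)=1/T^\star$ for every $a\ne1$. With $r_a^\star=\omega_a^\star/\omega_1^\star$ and $y^\star=1/(\omega_1^\star T^\star)$,
\begin{equation}\label{eq:opt}
\varphi(\mu_1,\mu_a,r_a^\star)=y^\star\quad\text{for all }a\neq1,
\qquad
\sum_{a\ne1}\psi(\mu_1,\mu_a,r_a^\star)=1.
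\end{equation}
\end{proposition}

\section{The anchored top-2 algorithms}\label{sec:alg}

\noindent\textbf{Notation:} After $n$ iterations, arm $a$ has count $N_a=N_a(n)$ and empirical mean $\tmu_a=\tmu_a(n)$. The \emph{leader} $i$ is an arm of largest empirical mean. For $a\neq i$, let $x_a=(N_i\tmu_i+N_a\tmu_a)/(N_i+N_a)$. The \emph{index} of arm $a$ and the \emph{anchor function} are
\[
\cI_a(n)=N_i\,d(\tmu_i,x_a)+N_a\,d(\tmu_a,x_a),
\qquad
g(n)=\sum_{a\ne i}\frac{d(\tmu_i,x_a)}{d(\tmu_a,x_a)}-1 .
\]
As usual, $d$ is extended by continuity to empirical means on the boundary of $\cS$, and $\cI_a(n)=0$ if $\tmu_a=\tmu_i$.

\head{Sampling rule} Given $\alpha\in(0,1)$, the algorithms of \cite{BJA} act as follows at iteration $n+1$.
\begin{enumerate}
\item \emph{Forced exploration.} If $\min_aN_a(n)<(n+1)^\alpha$, pull an arm of smallest count.
\item \emph{Leader.} Otherwise, if $g(n)>0$, pull the leader $i$.
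\item \emph{Challenger.} Otherwise, pull an arm $a\ne i$ minimizing $\cI_a(n)$ (for AT2) or $\cI_a(n)+\log N_a(n)$ (for IAT2).
\end{enumerate}
Ties, and iterations at which $g(n)$ is undefined, may be handled by any rule that does not involve $\delta$. We let the sampling run forever, so that one sample path serves for all $\delta$.

\head{Stopping rule} The algorithm stops and returns the leader at
\[
\tau_\delta=\inf\{n\ge K:\ \min_{a\ne i}\cI_a(n)>\beta(n,\delta)\}.
\]
As in \cite{BJA}, the threshold is that of \cite{KK}:
\begin{equation}\label{eq:beta}
\beta(n,\delta)=6\log\Big(1+\log\frac n2\Big)+2\,\Cexp\Big(\frac12\log\frac{K-1}{\delta}\Big).
\end{equation}
The function $\Cexp$ is recalled in Appendix \ref{app:thm}, and satisfies $\Cexp(x)\le x+O(\log(2+x))$. So there is a constant $B$ such that, for all $n\ge K$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:betabound}
\beta(n,\delta)\le\ell+B\log(2+n+\ell),\qquad\text{where }\ell=\log(1/\delta).
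\end{equation}
The sample complexity bounds below hold for any threshold satisfying \eqref{eq:betabound}.

\subsection{Guarantees}

Fix $\gamma\in(0,1/2)$ and $\epsilon>0$. Throughout, constants are deterministic, including those in $O(\cdot)$ and in the phrase ``$n$ large''. They may depend on the family, $\mu$, $\alpha$, $\gamma$ and $\epsilon$, but not on $\delta$. We write $\|\cdot\|$ for the maximum norm.

\begin{proposition}[\textbf{Convergence of the proportions}]\label{prop:conv}
For AT2 and IAT2, there are a constant $C_1$ and an integer-valued random time $\Ts$, not depending on $\delta$ and with all moments finite, such that for all $n\ge\Ts$ and all arms $a$,
\[
\Big|\frac{N_a(n)}n-\omega_a^\star\Big|\le C_1n^{-\gamma}
\qquad\text{and}\qquad
|\tmu_a(n)-\mu_a|\le\epsilon\,n^{-\gamma}.
\]
\end{proposition}

\begin{theorem}[\textbf{Asymptotic optimality}]\label{thm:main}
AT2 and IAT2 are $\delta$-correct. The time $\Ts$ of Proposition \ref{prop:conv} and a constant $C$ can be chosen so that, almost surely, for all $\delta\in(0,1)$,
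\begin{equation}\label{eq:main}
\tau_\delta\le\max\big\{\Ts,\ T^\star\log(1/\delta)+C(\log(1/\delta))^{1-\gamma}\big\}.
\end{equation}
Consequently,
\[
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}\le T^\star
\qquad\text{and}\qquad
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T^\star\quad\text{almost surely.}
\]
\end{theorem}

The case $\gamma=3\alpha/8$ gives Proposition 3.1 and Theorem 3.1 of \cite{BJA}.

\head{Proof idea of Theorem \ref{thm:main}} After $\Ts$, every index is at least $n/T^\star-O(n^{1-\gamma})$, and comparing this with \eqref{eq:betabound} gives \eqref{eq:main}. This step is as in \cite{BJA}, and is written out in Appendix \ref{app:thm}. The substance is Proposition \ref{prop:conv}, which we prove in the next two sections.

\section{Noiseless dynamics}\label{sec:ideal}

\noindent\textbf{Loads:} For $n\ge K$, when every count is positive, define
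\[
z_a=\frac{N_a(n)}{\omega_a^\star},\qquad s_a=\frac{z_a}{z_1},\qquad M(n)=\max_az_a,\qquad \kappa=\max_a\frac1{\omega_a^\star}.
\]
Since $n=\sum_a\omega_a^\star z_a$, we have $n\le M(n)\le\kappa n$.

For $a\ne1$, $s>0$, and $\nu\in\cS^K$ with $\nu_1>\nu_a$, let
\[
F_a(\nu,s)=\varphi(\nu_1,\nu_a,sr_a^\star)-y^\star,
\qquad
G_a(\nu,s)=\psi(\nu_1,\nu_a,sr_a^\star)-\psi(\mu_1,\mu_a,r_a^\star).
\]
By \eqref{eq:mono} and \eqref{eq:opt}, these smooth functions have positive derivative in $s$ and vanish at $(\mu,1)$. Also $N_a/N_1=s_ar_a^\star$. So whenever arm $1$ is the unique leader,
\begin{equation}\label{eq:coords}
\cI_a(n)=N_1(n)\big(y^\star+F_a(\tmu(n),s_a)\big),
\qquad
g(n)=\sum_{a\neq1}G_a(\tmu(n),s_a).
\end{equation}

\head{A most loaded arm is pulled only if all loads are equal} Suppose, for this paragraph only, that $\tmu(n)=\mu$. Then $F_a$, $G_a$ and $s_a-1$ have the same sign. If arm $1$ has the largest load, every $G_a$ is at most $0$, so step 2 does not pull it. If step 3 of AT2 pulls an arm $j$ of largest load, then $s_j\geq1$, so $F_a\ge F_j\ge0$ for every $a\ne1$. Thus every $G_a$ is at least $0$. Their sum is at most $0$ in step 3, so they all vanish and all loads are equal.

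\section{Convergence of the allocations to the optimal proportions}\label{sec:conv}

We now repeat this argument with error terms. First, the agreement of signs survives a small change in the means.

\begin{lemma}\label{lem:sign}
There are constants $L,\rho>0$ with the following property. Let $f$ be any of the functions $F_a,G_a$. If $0<\eta\le\rho$ and $\|\nu-\mu\|\le\eta$, then for every $s>0$,
\begin{align*}
s\ge1-\eta&\ \Longrightarrow\ f(\nu,s)\ge-L\eta, &
f(\nu,s)\ge-\eta&\ \Longrightarrow\ s\ge1-L\eta,\\
s\le1+\eta&\ \Longrightarrow\ f(\nu,s)\le L\eta, &
f(\nu,s)\le\eta&\ \Longrightarrow\ s\le1+L\eta.
\end{align*}
\end{lemma}

\begin{proof}
There is $\Lambda\ge1$ such that, on a small closed box around $(\mu,1)$, each $f$ is $\Lambda$-Lipschitz and has $\partial_sf\ge1/\Lambda$. Take $L=3\Lambda^2$, and $\rho$ so small that the points $(\nu,1\pm L\eta)$ lie in the box. Since $f(\mu,1)=0$,
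\[
f(\nu,1-\eta)\ge-\Lambda\eta\geq -L\eta,
\qquad
f(\nu,1-L\eta)\le f(\nu,1)-L\eta/\Lambda\le-2\Lambda\eta<-\eta.
\]
As $f(\nu,\cdot)$ increases on all of $(0,\infty)$, the first row follows. The second row is symmetric.
\end{proof}

Call an iteration $n\ge K$ \emph{accurate} if
\begin{equation}\label{eq:acc}
\|\tmu(n)-\mu\|\le n^{-\gamma}
\qquad\text{and}\qquad
\frac{\log n}{N_1(n)}\le n^{-\gamma}.
\end{equation}
The second condition serves only to absorb the logarithmic term of IAT2.

\begin{lemma}[\textbf{The largest load}]\label{lem:key}
There are constants $n_0$ and $C_1$ such that, for AT2 and IAT2, every accurate $n\ge n_0$ satisfies
\[
M(n+1)\le\max\{M(n),\ n+C_1n^{1-\gamma}\}.
\]
\end{lemma}

\begin{proof}
Let $n$ be large and accurate, so that arm $1$ is the unique leader. Let $j$ be the arm pulled at iteration $n+1$. The quantities $z_a$, $s_a$, $F_a=F_a(\tmu(n),s_a)$ and $G_a=G_a(\tmu(n),s_a)$ are all taken at time $n$.

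We may assume $M(n+1)>M(n)$. Then $M(n+1)=z_j+1/\omega_j^\star\le z_j+\kappa$, so it suffices to show that $z_j\le n+O(n^{1-\gamma})$. Moreover $z_j>M(n)-\kappa$ and $M(n)\ge n$, which give
\begin{equation}\label{eq:top}
z_j\ge(1-\kappa/n)\,z_a\qquad\text{for all }a.
\end{equation}

Write $X\preceq Y$, or $Y\succeq X$, if $X\le Y+cn^{-\gamma}$ for a constant $c$. Lemma \ref{lem:sign}, with $\eta$ a constant multiple of $n^{-\gamma}$, shows that for each $a\ne1$,
\begin{equation}\label{eq:signs}
s_a\succeq1\iff F_a\succeq0\iff G_a\succeq0,
\qquad\qquad
s_a\preceq1\iff G_a\preceq0 .
\end{equation}
Each use of \eqref{eq:signs} changes $c$, and we use it a bounded number of times. There are three cases.

\smallskip\noindent\emph{Forced exploration.} Here $z_j<\kappa(n+1)^\alpha\le n$, and we are done.

\smallskip\noindent\emph{Leader.} Here $j=1$ and $\sum_{a\ne1}G_a>0$. By \eqref{eq:top}, every $a\ne1$ has $s_a\preceq1$, hence $G_a\preceq0$. Therefore $G_a>-\sum_{b\ne1,a}G_b\succeq0$, and so $s_a\succeq1$.

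\smallskip\noindent\emph{Challenger.} Here $j\ne1$ and $\sum_{a\ne1}G_a\le0$. By \eqref{eq:top}, $s_j\succeq1$, hence $F_j\succeq0$. Under either challenger rule, $\cI_a(n)\ge\cI_j(n)-\log n$ for every $a\ne1$. By \eqref{eq:coords} and \eqref{eq:acc}, this gives $F_a\succeq F_j\succeq0$. So every $a\ne1$ has $s_a\succeq1$ and $G_a\succeq0$. Therefore $G_a\le-\sum_{b\ne1,a}G_b\preceq0$, and so $s_a\preceq1$.

\smallskip
In the last two cases, $s_a=1+O(n^{-\gamma})$ for all $a$. Hence
\[
\frac{z_j}{n}=\frac{s_j}{\sum_a\omega_a^\star s_a}=1+O(n^{-\gamma}).\qedhere
\]
\end{proof}

It remains to see that all late iterations are accurate. Give each arm its own i.i.d.\ sequence of rewards, and let $\widehat\mu_{a,m}$ be the mean of the first $m$ rewards of arm $a$. Thus $\tmu_a(n)=\widehat\mu_{a,N_a(n)}$. The following standard facts are proved in Appendix \ref{app:explo}.

\begin{lemma}\label{lem:explo}
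\emph{(i)} For large $n$, every arm has $N_a(n)\ge(n/2)^\alpha$.

\noindent\emph{(ii)} For each $\theta\in(0,1/2)$, there is a random variable $U_\theta$ with all moments finite such that $|\widehat\mu_{a,m}-\mu_a|\le m^{-\theta}$ for all arms $a$ and all $m\ge U_\theta$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
First let $\gamma<\alpha/2$, which includes $\gamma=3\alpha/8$. Choose $\theta\in(\gamma/\alpha,1/2)$ and a large constant $n_1\ge n_0$, and put $T_0=\lceil\max\{n_1,2U_\theta^{1/\alpha}\}\rceil$. For $n\ge T_0$, Lemma \ref{lem:explo} gives $N_a(n)\ge(n/2)^\alpha\ge U_\theta$ for all $a$, and then
\[
\|\tmu(n)-\mu\|\le(n/2)^{-\alpha\theta}\le\min\{1,\epsilon\}\,n^{-\gamma},
\qquad
\frac{\log n}{N_1(n)}\le n^{-\gamma}.
\]
So every $n\ge T_0$ is accurate. Starting from $M(T_0)\le\kappa T_0$, Lemma \ref{lem:key} and induction give
\[
M(n)\le\max\{\kappa T_0,\ n+C_1n^{1-\gamma}\}\qquad\text{for all }n\ge T_0.
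\]
Let $\Ts=\lceil\kappa T_0\rceil$, which has all moments finite. For $n\ge\Ts$, the last display says that
\[
N_a(n)/n-\omega_a^\star\le\omega_a^\star\,C_1n^{-\gamma}\qquad\text{for every }a.
\]
The left sides sum to zero, so each of them is also at least $-C_1n^{-\gamma}$. This proves the proposition for $\gamma<\alpha/2$.

Now take any $\gamma<1/2$. The case just proved gives a time $T'$, with all moments finite, after which every count is at least $n/(2\kappa)$. Choose $\theta\in(\gamma,1/2)$ and put $T_0=\lceil\max\{n_1,T',2\kappa U_\theta\}\rceil$, with $n_1$ large. The same argument applies, with $n/(2\kappa)$ in place of $(n/2)^\alpha$.
\end{proof}

\begin{remark}
By \eqref{eq:coords} and smoothness, Proposition \ref{prop:conv} implies that the anchor function is $O(n^{-\gamma})$ and that any two indexes differ by $O(n^{1-\gamma})$. This holds with either empirical or true means. These estimates are the main intermediate result of \cite[Proposition 5.1]{BJA}, and here they are consequences.
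\end{remark}

\section{Conclusion}

AT2 and IAT2 never compute $\omega^\star$, yet up to small errors they do not pull the arm that most exceeds its share under $\omega^\star$. This property yields their asymptotic optimality and a second order bound on the stopping time. Its proof uses only the optimality conditions, and the fact that indexes and anchor terms are smooth, with positive derivative in the same ratios of counts.

\appendix

\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}

As $r$ runs from $0$ to $\infty$, the point $x=(u+rv)/(1+r)$ runs from $u$ to $v$. So $\psi$ increases from $0$ to $\infty$. Since $d(u,x)\le\varphi\le d(u,v)$, the function $\varphi$ increases from $0$ to $d(u,v)$.

For $0<y<\min_{a\ne1}d(\mu_1,\mu_a)$, let $r_a(y)$ solve $\varphi(\mu_1,\mu_a,r)=y$. The sum $\sum_{a\ne1}\psi(\mu_1,\mu_a,r_a(y))$ increases continuously from $0$ to $\infty$ on this interval, so it equals $1$ at some $y^\star$. Let $\omega^\star\in\Sigma_K$ be proportional to $(1,r_2(y^\star),\dots,r_K(y^\star))$. Then \eqref{eq:opt} holds, and $W_a(\mu,\omega^\star)=\omega_1^\star y^\star$ for all $a\ne1$.

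Let $x_a^\star$ be the minimizer defining $W_a(\mu,\omega^\star)$, and put $\lambda_a=1/d(\mu_a,x_a^\star)$. For every $\omega\in\Sigma_K$, \eqref{eq:opt} gives
\[
\sum_{a\ne1}\lambda_aW_a(\mu,\omega)
\le\sum_{a\ne1}\lambda_a\big(\omega_1d(\mu_1,x_a^\star)+\omega_ad(\mu_a,x_a^\star)\big)
=\omega_1+\sum_{a\ne1}\omega_a=1.
\]
Thus $\min_{a\ne1}W_a(\mu,\omega)\le1/\sum_{a\neq1}\lambda_a$, with equality at $\omega^\star$. So $\omega^\star$ is a maximizer and $\omega_1^\star y^\star=1/T^\star$.

Any maximizer $\omega$ has positive entries, since otherwise some $W_a$ vanishes. It also gives equality in the display. Its minimizers are therefore the points $x_a^\star$, which forces $\omega_a/\omega_1=r_a^\star$ for all $a\ne1$. Hence $\omega=\omega^\star$. \qed

\section{Proof of Lemma \ref{lem:explo}}\label{app:explo}

(i) Let $q=(n/2)^\alpha$, and suppose that $\min_aN_a(n)<q$. Every iteration $t\in(n/2,n]$ then has $\min_aN_a(t-1)<q<t^\alpha$. So it is a forced exploration, and it pulls an arm whose count is below $q$. Each arm can receive at most $q+1$ such pulls. Hence $n/2\le K(q+1)$, which fails for large $n$.

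(ii) By \eqref{eq:d}, there is $c>0$ with $d(u,\mu_a)\ge c(u-\mu_a)^2$ for $u$ near $\mu_a$. For large $m$, Chernoff's bound gives
\[
\PP\big(|\widehat\mu_{a,m}-\mu_a|>m^{-\theta}\big)
\le e^{-m\,d(\mu_a+m^{-\theta},\mu_a)}+e^{-m\,d(\mu_a-m^{-\theta},\mu_a)}
\le2e^{-cm^{1-2\theta}}.
\]
Let $U_\theta$ be $1$ plus the supremum of the $m$ for which this event occurs for some arm, with $\sup\emptyset=0$. For large $k$, we get $\PP(U_\theta>k)\le2K\sum_{m\ge k}e^{-cm^{1-2\theta}}$. This decays faster than every power of $k$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

\noindent\textbf{Sample complexity:} Proposition \ref{prop:conv} remains true, with the same $C_1$, if $\Ts$ is replaced by its maximum with a constant. We may therefore assume that every $n\ge\Ts$ is large. For such $n$, arm $1$ is the unique leader. Each $W_a$ is smooth near $(\mu,\omega^\star)$ and equals $1/T^\star$ there, so
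\[
\cI_a(n)=n\,W_a\big(\tmu(n),(N_b(n)/n)_{b}\big)\ge n/T^\star-O(n^{1-\gamma})\qquad\text{for all }a\ne1.
\]
Let $\ell=\log(1/\delta)$, and suppose that $\Ts\le n<\tau_\delta$. The stopping test fails at $n$, so \eqref{eq:betabound} gives
\[
n\le T^\star\ell+T^\star B\log(2+n+\ell)+O(n^{1-\gamma}).
\]
If $\ell\le n/T^\star$, the logarithm is $O(n^{1-\gamma})$. Otherwise $n<T^\star\ell$. In both cases,
\[
n+1\le T^\star\ell+C'n^{1-\gamma}
\]
for a constant $C'$. As $n$ is large, $C'n^{1-\gamma}\le n/2$. Hence $n\le2T^\star\ell$, and so
\[
n+1\le T^\star\ell+C'(2T^\star\ell)^{1-\gamma}.
\]
This shows that $\tau_\delta$ is finite whenever $\Ts$ is. If $\tau_\delta>\Ts$, taking $n=\tau_\delta-1$ proves \eqref{eq:main}. Both limits in the theorem follow, because $\Ts$ is integrable and does not depend on $\delta$.

\head{$\delta$-correctness} We recall the argument of \cite{KK}. Let $h(u)=u-\log u$ for $u\ge1$, and define
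\[
\Cexp(x)=2\,\widetilde h\Big(\frac{h^{-1}(1+x)+\log(\pi^2/3)}2\Big),
\qquad
\widetilde h(y)=
\begin{cases}
h^{-1}(y)\,e^{1/h^{-1}(y)}&\text{if }y\ge h(1/\log\frac32),\\[2pt]
\frac32\big(y-\log\log\frac32\big)&\text{otherwise.}
\end{cases}
\]
The bound $\Cexp(x)\le x+O(\log(2+x))$ used for \eqref{eq:betabound} follows from $h^{-1}(y)\le y+\log(2y)$ and $ue^{1/u}\le u+2$, valid for $y,u\ge1$. By \cite[Theorem 7]{KK}, for every sampling rule, every $a\ne1$ and every $t>0$,
\begin{equation}\label{eq:KK}
\PP\Big(\exists n\ge K:\ \sum_{b\in\{1,a\}}\big[N_b(n)\,d(\tmu_b(n),\mu_b)-3\log(1+\log N_b(n))\big]\ge2\,\Cexp(t/2)\Big)\le e^{-t}.
\end{equation}

Suppose the algorithm stops at $n$ and returns $a\ne1$. Then $\tmu_1<\tmu_a$, while $\mu_1>\mu_a$. Let $x$ be the point of $[\tmu_1,\tmu_a]$ nearest to $\mu_1$. For both $b\in\{1,a\}$, this point lies weakly between $\tmu_b$ and $\mu_b$. The index is a minimum over $x$, so by \eqref{eq:d},
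\[
\beta(n,\delta)<\cI_1(n)\le\sum_{b\in\{1,a\}}N_b\,d(\tmu_b,x)\le\sum_{b\in\{1,a\}}N_b\,d(\tmu_b,\mu_b).
\]
By concavity and $N_1+N_a\le n$, we also have $\sum_{b\in\{1,a\}}3\log(1+\log N_b)\le6\log(1+\log(n/2))$. In view of \eqref{eq:beta}, the event in \eqref{eq:KK} therefore occurs with $t=\log((K-1)/\delta)$. A union bound over $a\ne1$ shows that the error probability is at most $\delta$. \qed

\end{document}
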